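# A Short Analysis of Differentiable Perturbed Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete solver can be used inside a gradient-trained model by adding noise to its input and averaging its output. The main structural result behind this technique, due to Berthet et al. (2020), says that the averaged solver is the gradient of a smooth, strictly convex function whose dual is a strongly convex regularizer of Legendre type. The original proof goes through the normal fan of the feasible polytope. We give a short proof that uses no faces or cones. It starts from one observation: the second difference of the maximum at the origin is the width of the polytope. The argument is self-contained, keeps the original constants, and applies to every convex body.

## 1 Introduction

Sorting, matching and path finding all maximize a linear function over a polytope. Their outputs are piecewise constant in the costs, so they pass no useful gradient to a learning algorithm. Berthet et al. (2020) address this by averaging the solution over random perturbations of the costs. Their Proposition 2.2 lists the convexity and smoothness properties of the resulting map, and it underlies their results on temperature, losses and estimation. This note gives a simpler proof of that proposition.

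**Related work.** The closest argument is the original one (Berthet et al., 2020, Appendix A), which we compare with ours in Section 2. Bouvier et al. (2025) extend the construction to distributions over the vertices. For the simplex, the subject is older and belongs to discrete choice theory: Hofbauer and Sandholm (2002) construct the regularizer, Norets and Takahashi (2013) prove surjectivity of the choice map, and Sørensen and Fosgerau (2022) give a convex-analytic treatment for general noise. In online learning, the link between perturbation and regularization is developed by Abernethy et al. (2014).

Several of our steps are standard, and we write them out only to make the proof complete. Moving a derivative onto the noise density is the usual device of randomized smoothing (Duchi et al., 2012; Abernethy et al., 2016; Petersen et al., 2024). Wei (2026, Lemma 18) gives the same Jacobian formula for locally Lipschitz densities with a first moment and an integrable gradient. Inverting a gradient by minimizing a coercive function is familiar from exponential families (Wainwright and Jordan, 2008). The passages to the dual are special cases of classical theorems (Rockafellar, 1970, Section 26; Zălinescu, 2002, Section 3.5). We have not seen the width argument, which replaces all of the polyhedral geometry, used for this result.

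**Contributions.**

- We obtain strict convexity by evaluating one continuous function at one point. That the perturbed maximizer is an interior point then takes one more line.

- We prove the remaining assertions directly. The only tools are elementary convexity, separating hyperplanes, dominated convergence, Fubini's theorem and the fundamental theorem of calculus.

- We show that a finiteness condition implicit in the original statement cannot simply be dropped. As a complement, we show that the Jacobian is positive definite everywhere.

## 2 Perturbed maximizers and the width

Let $\mathcal C\subset\mathbb R^d$ be the convex hull of a finite set, and write

$$F(\theta)=\max_{y\in\mathcal C}\langle y,\theta\rangle,\qquad y^*(\theta)=\operatorname*{arg\,max}_{y\in\mathcal C}\langle y,\theta\rangle .$$

The maximizer is unique outside finitely many hyperplanes. Let $Z$ be a random vector whose law $\mu$ has density $\rho\propto e^{-\nu}$. Throughout, we assume $\mathbf E|F(Z)|<\infty$, which is exactly the condition for the following definition to give a finite function.

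**Definition 2.1.** For $\varepsilon>0$, the perturbed maximum, the perturbed maximizer and the regularizer are

$$F_\varepsilon(\theta)=\mathbf E[F(\theta+\varepsilon Z)],\qquad y^*_\varepsilon(\theta)=\mathbf E[y^*(\theta+\varepsilon Z)],\qquad \Omega(y)=F_1^\star(y)=\sup_{\theta\in\mathbb R^d}\{\langle y,\theta\rangle-F_1(\theta)\}.$$

A closed convex function is of *Legendre type* if its domain has non-empty interior, it is differentiable and strictly convex on that interior, and the norm of its gradient tends to infinity at every boundary point.

**The main result.** Set $R_{\mathcal C}=\max_{y\in\mathcal C}\|y\|$ and $M_\mu=\mathbf E[\|\nabla\nu(Z)\|^2]^{1/2}$. All propositions are proved in Appendix A.

**Proposition 2.1** (Berthet et al., 2020, Proposition 2.2). *Suppose that $\mathcal C$ has non-empty interior and that $\rho$ is positive and differentiable. Then, for every $\varepsilon>0$:*

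- *$F_\varepsilon$ is strictly convex and $R_{\mathcal C}$-Lipschitz. The function $\Omega$ is differentiable on $\operatorname{int}\mathcal C=\operatorname{int}\operatorname{dom}\Omega$ and is of Legendre type.*
- *$y^*_\varepsilon=\nabla F_\varepsilon$ is a bijection from $\mathbb R^d$ onto $\operatorname{int}\mathcal C$.*
- *When $M_\mu$ is finite, $F_\varepsilon$ is twice continuously differentiable, $y^*_\varepsilon$ is differentiable and $R_{\mathcal C}M_\mu/\varepsilon$-Lipschitz, and $\Omega$ is $1/(R_{\mathcal C}M_\mu)$-strongly convex.*
- *The temperature acts by scaling: $F_\varepsilon(\theta)=\varepsilon F_1(\theta/\varepsilon)$, $F_\varepsilon^\star=\varepsilon\Omega$, and $y^*_\varepsilon(\theta)=y^*_1(\theta/\varepsilon)$.*

*Remark 1.* The original statement treats $M_\mu$ as a finite constant without saying so, and we lose nothing by making this explicit. If $M_\mu=\infty$, the two quantitative bounds are vacuous, and $y^*_\varepsilon$ can fail to be differentiable (Appendix B).

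**The role of the width.** For a function $\varphi$ on $\mathbb R^d$, let

$$\Delta_h\varphi(\theta)=\varphi(\theta+h)+\varphi(\theta-h)-2\varphi(\theta).$$

A convex function is strictly convex exactly when these second differences are positive for all $\theta$ and all $h\ne0$. Those of $F$ can vanish on large regions. At the origin, however, they measure the width of $\mathcal C$:

$$\Delta_hF(0)=F(h)+F(-h)=\max_{y,y'\in\mathcal C}\langle y-y',h\rangle>0\qquad(h\neq0).\tag{1}$$

Positivity holds because $\mathcal C$ contains a ball. Whatever $\theta$ is, the noise brings $\theta+\varepsilon Z$ near the origin with positive probability, so this single point makes $F_\varepsilon$ strictly convex everywhere. The table compares the two proofs step by step.

| Step | Berthet et al. (2020) | This note |
|---|---|---|
| Strict convexity | equality case on almost every translate of a segment, then a translate meeting two normal cones | Eq. (1) |
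| Values in $\operatorname{int}\mathcal C$ | the normal fan gives each vertex positive probability | one-line consequence, Eq. (2) |
| Image is all of $\operatorname{int}\mathcal C$ | used without a separate proof | a coercive function has a minimum |
| Legendre type | a duality theorem and normal cones at the boundary | read off from the inverse map |
| Second derivative | quoted lemma, stated for twice differentiable $\nu$ | Fubini, with one derivative of $\nu$ |
| Strong convexity | a duality theorem | second differences again |

*Remark 2.* The proof uses that $\mathcal C$ is a polytope only to know that, on a set of full measure, $y^*$ is single-valued, continuous and equal to $\nabla F$. This holds for every compact convex set (Rockafellar, 1970, Corollary 23.5.3 and Theorem 25.5). Proposition 2.1 therefore holds for all convex bodies.

## 3 Differentiation of the perturbed maximizer

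The third item of Proposition 2.1 rests on a known formula (Abernethy et al., 2016, Lemma 1.5). We prove it from scratch under the present hypotheses.

**Proposition 3.1.** *In the setting of Proposition 2.1, suppose that $M_\mu<\infty$. Then $y^*_\varepsilon$ is continuously differentiable, with Jacobian*

$$J_\varepsilon(\theta)=\mathbf E\big[y^*(\theta+\varepsilon Z)\,\nabla\nu(Z)^\top\big]/\varepsilon,\qquad \|J_\varepsilon(\theta)\|_{\rm op}\le R_{\mathcal C}M_\mu/\varepsilon .$$

Strict convexity alone allows a Hessian to vanish at some points. The width excludes this too. The next statement is not needed for Proposition 2.1, but it justifies inverting the Hessian in the asymptotic covariance of Berthet et al. (2020, Proposition 4.1). For the simplex it goes back to Hofbauer and Sandholm (2002).

**Proposition 3.2.** *Under the same assumptions, $J_\varepsilon(\theta)$ is positive definite for every $\theta$.*

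## 4 Conclusion

The basic theory of perturbed optimizers does not depend on the combinatorics of the feasible set. Positive width and full support of the noise give strict convexity, and with it interiority and the Legendre property. Boundedness of the set and an integrable gradient of the density give smoothness.

## A Proofs of the results

Write $f=F_1$, $g=y_1^*$ and $R=R_{\mathcal C}$. The function $F$ is convex, subadditive and $R$-Lipschitz. Outside finitely many hyperplanes, $y^*$ is locally constant and equals $\nabla F$. Hence $f$ is convex and $R$-Lipschitz, and dominated convergence shows that $\nabla f=g$ and that $g$ is continuous.

### Proof of Proposition 2.1

**Reduction to $\varepsilon=1$**

Take expectations in $F(\theta+\varepsilon Z)=\varepsilon F(\theta/\varepsilon+Z)$ and $y^*(\theta+\varepsilon Z)=y^*(\theta/\varepsilon+Z)$, then substitute $\theta=\varepsilon\eta$ in the supremum defining $F_\varepsilon^\star$. This proves the three scaling identities, so only $\varepsilon=1$ remains to be treated, here and in the other two propositions.

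**Properties of $f$ and $g$**

– *$f$ is strictly convex.* For $h\ne0$, the function $\Delta_hF$ is continuous and nonnegative, and it is positive at the origin by (1). Since $\rho>0$, we get $\Delta_hf(\theta)=\mathbf E[\Delta_hF(\theta+Z)]>0$ for every $\theta$.

– *$g$ takes values in $\operatorname{int}\mathcal C$.* Strict convexity of $f$ and subadditivity of $F$ give

$$\langle g(\theta),h\rangle<f(\theta+h)-f(\theta)\le F(h)\qquad\text{for all }h\ne0.\tag{2}$$

By separation, any $y\notin\operatorname{int}\mathcal C$ satisfies $\langle y,h\rangle\ge F(h)$ for some $h\ne0$. So $g(\theta)\in\operatorname{int}\mathcal C$.

– *$g$ is a bijection onto $\operatorname{int}\mathcal C$.* The Lipschitz bound gives $|F(\theta+Z)-F(\theta)-F(Z)|\le2R\min(\|\theta\|,\|Z\|)$. By dominated convergence,

$$f(\theta)=F(\theta)+o(\|\theta\|)\qquad\text{as }\|\theta\|\to\infty.\tag{3}$$

If $\mathcal C$ contains the ball of radius $r>0$ around $y$, then $F(\theta)\ge\langle y,\theta\rangle+r\|\theta\|$. By (3), $f(\theta)-\langle y,\theta\rangle$ exceeds $f(0)$ outside a ball whose radius $K_r$ does not depend on $y$. This strictly convex function of $\theta$ therefore has a unique minimizer $\sigma(y)$, with $\|\sigma(y)\|\le K_r$. It is the only solution of $g(\theta)=y$.

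**Properties of $\Omega$**

– *Domain.* As a supremum of affine functions, $\Omega$ is convex and lower semicontinuous. For $y\in\operatorname{int}\mathcal C$, the supremum is attained at $\sigma(y)$ and only there. For $y\notin\mathcal C$, some $h$ has $\langle y,h\rangle>F(h)$, and (3) along $\theta=th$, $t\to\infty$, gives $\Omega(y)=\infty$. Thus $\operatorname{int}\mathcal C\subset\operatorname{dom}\Omega\subset\mathcal C$.

– *Differentiability and Legendre type.* Let $y_n\in\operatorname{int}\mathcal C$ converge to $y$. Every cluster point $\theta$ of $\sigma(y_n)$ solves $g(\theta)=y$. If $y$ is on the boundary, there is no such $\theta$, so $\|\sigma(y_n)\|\to\infty$. If $y$ is interior, the sequence is bounded by some $K_r$, so it converges to $\sigma(y)$. Hence $\sigma$ is continuous.

For distinct interior points $y,y'$, insert $\sigma(y)$ in the supremum defining $\Omega(y')$, and conversely. This yields

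$$\langle\sigma(y),y'-y\rangle<\Omega(y')-\Omega(y)<\langle\sigma(y'),y'-y\rangle .$$

By continuity of $\sigma$, it follows that $\Omega$ is differentiable on $\operatorname{int}\mathcal C$ with $\nabla\Omega=\sigma$. The left inequality gives strict convexity there, so $\Omega$ is of Legendre type.

**Smoothness and strong convexity**

Suppose that $L=RM_\mu$ is finite. By Proposition 3.1, proved below, $g$ is continuously differentiable and $L$-Lipschitz. In particular,

$$\Delta_hf(\theta)=\int_0^1\langle g(\theta+th)-g(\theta-th),h\rangle\,\mathrm dt\le L\|h\|^2 .$$

For any $y,v\in\mathbb R^d$, inserting $\theta\pm h$ in the suprema defining $\Omega(y\pm v)$ gives

$$\Omega(y+v)+\Omega(y-v)\ge2\big(\langle y,\theta\rangle-f(\theta)\big)+2\langle v,h\rangle-\Delta_hf(\theta).$$

Take $h=v/L$ and then the supremum over $\theta$, to get $\Omega(y+v)+\Omega(y-v)\ge2\Omega(y)+\|v\|^2/L$. So $\Omega-\|\cdot\|^2/(2L)$ is midpoint convex. Being lower semicontinuous, it is convex, and $\Omega$ is $1/L$-strongly convex. ∎

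### Proof of Proposition 3.1

We use the fundamental theorem of calculus in this form: if $u$ is differentiable at every point of $[0,1]$ and $u'$ is integrable, then $u(1)-u(0)=\int_0^1u'$ (Rudin, 1987, Theorem 7.21).

Since $\nabla\rho=-\rho\nabla\nu$, we have $\int\|\nabla\rho\|=\mathbf E\|\nabla\nu(Z)\|\le M_\mu$. Fix $\theta$ and $h$. By Fubini's theorem, $u(t)=\rho(x-\theta-th)$ has an integrable derivative on $[0,1]$ for almost every $x$. Writing $g(\theta)=\int y^*(x)\rho(x-\theta)\,\mathrm dx$ and using Fubini again,

$$g(\theta+h)-g(\theta)=-\int_0^1\!\!\int y^*(x)\,\langle\nabla\rho(x-\theta-th),h\rangle\,\mathrm dx\,\mathrm dt=\int_0^1J_1(\theta+th)\,h\,\mathrm dt ,$$

where $J_1$ denotes the expectation in the statement. Its integrand is almost surely continuous at any given $\theta$ and has norm at most $R\|\nabla\nu(Z)\|$. So $J_1$ is continuous and $\|J_1\|_{\rm op}\le RM_\mu$. The display then shows that $J_1$ is the Jacobian of $g$. ∎

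### Proof of Proposition 3.2

Fix $\theta$ and $h\ne0$. Let $B$ be the closed unit ball, $K=B+[-h,h]$, and $c=\min_{x\in K}\rho(x-\theta)>0$. Telescoping gives

$$\Delta_hF(x)=\sum_{|k|<n}(n-|k|)\,\Delta_{h/n}F(x+kh/n),$$

where the terms are nonnegative and the weights sum to $n^2$. Integrating over $B$ and using (1),

$$0<c\int_B\Delta_hF\le c\,n^2\int_K\Delta_{h/n}F\le n^2\Delta_{h/n}f(\theta).$$

As $n\to\infty$, the right-hand side tends to $\langle h,J_1(\theta)h\rangle$, which is therefore positive. ∎

## B An example with infinite $M_\mu$

Let $\mathcal C=[0,1]^2$ and $Z=(e^{-V^2}U,\,V)$, where $U$ and $V$ are independent standard normal variables. Then $Z$ has moments of all orders, and its density

$$\rho(z)=\frac1{2\pi}\exp\Big(\frac{z_2^2}{2}-\frac{z_1^2e^{2z_2^2}}{2}\Big)$$

is positive and infinitely differentiable. The first coordinate of $y_1^*(t,0)$ is $p(t)=P(t+Z_1>0)=\mathbf E[\Phi(te^{V^2})]$, where $\Phi$ is the standard normal distribution function. By Fatou's lemma,

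$$\liminf_{t\downarrow0}\frac{p(t)-p(0)}{t}\ge\frac{\mathbf E[e^{V^2}]}{\sqrt{2\pi}}=\infty .$$

Thus $y_1^*$ is not differentiable at the origin, and $M_\mu=\infty$ by Proposition 3.1. Positivity and smoothness of the density do not by themselves make $F_\varepsilon$ twice differentiable.
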